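# The Statistical Cost of Personalized Ascent in Federated Stackelberg Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated robust learning, $n$ clients share a model, and each client has its own constrained maximization variable. For the nonconvex-PL regime, Yashwanth, Ghosh, Bulusu and Chakraborty bound the error of projected Local SGDA up to a constant noise floor. They remove the floor using smooth samples and exact dual gradients, at a cost of $O(\epsilon^{-4})$ gradients per client and $O(\epsilon^{-3})$ rounds.

We first show that there is no floor: the uncorrected algorithm converges at rate $O(1/\sqrt T)$. We then determine how much additional clients can help when only the gradient variance is bounded. For condition number $\kappa$, the optimal expected number of gradients per client is of order $\kappa^2\min\{1,\kappa/n\}\,\epsilon^{-4}$, up to a factor $\log^2(2n\kappa)$. A linear speedup therefore exists, and it begins at about $\kappa$ clients. The optimal parallel time is $\Theta(\kappa^2\epsilon^{-4})$ for every $n$. The upper bounds use $O(\kappa\epsilon^{-2})$ rounds. The lower bounds hold for all randomized algorithms with unlimited communication.

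## 1 Introduction

Distributionally robust and adversarial training fit a model against a worst case built from the data. When the data are spread over clients, each client has its own worst case. This leads to the problem studied by Yashwanth et al. [1],

$$\min_x\ \Phi(x):=\frac1n\sum_{i=1}^n\Phi_i(x),\qquad \Phi_i(x):=\max_{y_i\in\mathcal Y_i}f_i(x,y_i),\tag{1}$$

where each $\mathcal Y_i$ is compact and convex. The server can average noise in the $x$-gradients, but only client $i$ has information about $y_i$. We ask what this restriction costs.

For $L$-smooth losses that are $\mu$-PL in $y_i$, the bound of [1] for projected Local SGDA contains the term $96\kappa^2\sigma_y^2$. Here $\kappa=L/\mu$, and $\sigma_y^2$ is the variance of the dual gradient. That paper interprets the term as an unavoidable effect of personalization on SGDA. Its main theorem removes the term with VR-SGDA, which needs smooth per-sample losses and an exact $y$-gradient in every round. The leading term of the resulting bound does not decrease with $n$.

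We distinguish two costs. The *work* $Q$ is the number of stochastic gradients per client. The *time* $T$ is the number of parallel steps, where each client computes at most one gradient per step. They coincide for SGDA, but their optimal values differ.

**Table 1.** Leading costs of reaching $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$ in the nonconvex-PL regime, showing only $\kappa$, $n$ and $\epsilon$. The first two rows concern a different problem, with one shared $y$. The symbol † marks the use of smooth samples and exact dual gradients.

| Method | $y$ | Time | Work | Rounds |
|---|---|---|---|---|
| Local SGDA [3] | shared | $\kappa^4/(n\epsilon^4)$ | $\kappa^4/(n\epsilon^4)$ | $\kappa^3/\epsilon^3$ |
| FESS-GDA [4] | shared | $\kappa^2/(n\epsilon^4)$ | $\kappa^2/(n\epsilon^4)$ | $\kappa/\epsilon^2$ |
| Local SGDA, bound in [1] | personalized | floor | floor | floor |
| VR-SGDA† [1] | personalized | $\mathrm{poly}(\kappa)/\epsilon^4$ | $\mathrm{poly}(\kappa)/\epsilon^4$ | $\mathrm{poly}(\kappa)/\epsilon^3$ |
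| **Local SGDA, Theorem 4.5** | personalized | $\kappa^4/\epsilon^4$ | $\kappa^4/\epsilon^4$ | $\kappa^3/\epsilon^3$ |
| **Minibatch, Theorem 4.6(a)** | personalized | $\kappa^2/\epsilon^4$ | $\kappa^2/\epsilon^4$ | $\kappa/\epsilon^2$ |
| **Multilevel, Theorem 4.6(b)** | personalized | – | $\kappa^3\log^2(2n\kappa)/(n\epsilon^4)$ | $\kappa/\epsilon^2$ |
| **Lower bound, Theorem 4.7** | personalized | $\kappa^2/\epsilon^4$ | $\kappa^2\min\{1,\kappa/n\}/\epsilon^4$ | – |

We make three contributions.

- **No noise floor.** The uncorrected algorithm of [1], under the same stepsize conditions, attains the $O(1/\sqrt T)$ rate proved there for VR-SGDA.
- **Linear speedup in the personalized noise.** A multilevel method reduces the leading term of the work from $\epsilon^{-4}$ to $\epsilon^{-4}\log^2(2n\kappa)/n$, and the rounds from $\epsilon^{-3}$ to $\epsilon^{-2}$. It needs no smooth samples, exact gradients, Lipschitz losses or bound on heterogeneity.
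- **Matching lower bounds for every $n$.** Additional clients cannot reduce the order of the time. They cannot reduce the order of the work until $n$ exceeds $\kappa$.

## 2 Related Work

Federated minimax methods usually average a single dual variable [2, 3, 4], which gives them their factor $1/n$. Client-specific adversaries appear in Reisizadeh et al. [5] for affine shifts. The closest work is [1], whose problem and first algorithm we use. With smooth samples, variance reduction reaches $\epsilon^{-3}$ for a shared dual variable [6] and for constrained problems on one machine [7]. We do not assume smooth samples.

On one machine without constraints, Smoothed-AGDA of Yang et al. [8] has leading cost $\kappa^2\epsilon^{-4}$, while Ha [9] shows that two-timescale SGDA needs $\kappa^4\epsilon^{-4}$. Our minibatch method uses the proximal anchor and dual function of [8]. We include it to have a complete time bound for the projected, personalized problem. The proof that the floor is absent applies the Moreau envelope argument of Davis and Drusvyatskiy [10] to the dual variable. Huang et al. [11] use that argument in a primal-dual method for linear constraints.

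Our multilevel estimator follows Blanchet and Glynn [12] and Asi et al. [13]. Hu et al. [14] used such an estimator to make the cost of bilevel optimization independent of the number of inner problems. Their inner problems are strongly convex and unconstrained, and their method uses second-order information. We treat constrained, nonconcave inner problems and identify the optimal power of $\kappa$.

The lower bound builds on the chains of Carmon et al. [15], the random masking of Arjevani et al. [16], and the PL lower bound of Yue et al. [17]. Pan and Li [18] placed a rescaled PL chain inside each link of a nonconvex chain to prove a deterministic bound $\Omega(\kappa\epsilon^{-2})$. We use the same architecture and the same kind of rescaling. Zhang et al. [19] prove $\Omega(\kappa\epsilon^{-4})$ in the stochastic strongly concave case. These results concern one machine. Blocks of random signs are familiar from parallel lower bounds [20]. Our instance adds two features: even the luckiest client must spend many steps on each link, and about $\min\{n,\kappa\}$ clients must each complete a chain before the model can advance.

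## 3 Method

### 3.1 Problem Formulation and Algorithms

Write $Y=(y_1,\dots,y_n)$ and $f(x,Y)=\frac1n\sum_if_i(x,y_i)$. The constants $L,\mu,\Delta,D,\sigma_x,\sigma_y$ are specified in Section 4.

In one *step*, each client may call its stochastic gradient oracle at most once, at a feasible point. The time $T$ is the number of steps, and the work $Q$ is the total number of calls divided by $n$. Thus $Q\le T$. An algorithm is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

**Algorithm 1 (Personalized Local SGDA [1]).** Start from $x_i^0=x^0$ and $y_i^0\in\mathcal Y_i$. In each step, client $i$ obtains $(g_x,g_y)$ at $(x_i,y_i)$ and sets

$$x_i\leftarrow x_i-\eta_xg_x,\qquad y_i\leftarrow\mathcal P_{\mathcal Y_i}(y_i+\eta_yg_y).$$

Every $\tau$ steps, the $x_i$ are replaced by their mean. We write $x^t=\frac1n\sum_ix_i^t$.

**Algorithm 2 (Anchored personalized ascent).** The server holds a model $x$ and an anchor $z$. Set

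$$S=\lceil33L\Delta/\epsilon^2\rceil,\quad\omega_0=\frac{\epsilon^2}{288L},\quad K=\lceil900\kappa\rceil,\quad K^*=\lceil100\kappa\log_2(512\kappa^2)\rceil.$$

1. Set $x=z=x^0$ and $Y=Y^0$. Run $K^*$ rounds with tolerance $\omega_0$.
2. Draw $\hat s$ uniformly from $\{0,\dots,S-1\}$. Repeat $\hat s$ times: run $K$ rounds with tolerance $\omega_0$, then set $z\leftarrow x$.
3. Run $K^*$ rounds with tolerance $\omega_0/\kappa^2$ and output $x$.

One of the following two kinds of round is used throughout. Neither communicates $y_i$.

**Minibatch round with tolerance $\omega$.** Let $\bar\sigma^2=\sigma_x^2/n+\sigma_y^2$. Client $i$ averages $B=\lceil50\kappa\bar\sigma^2/(L\omega)\rceil$ oracle answers at $(x,y_i)$ to obtain $(g_{x,i},g_{y,i})$. The updates are

$$y_i\leftarrow\mathcal P_{\mathcal Y_i}\Big(y_i+\frac{g_{y,i}}{8L}\Big),\qquad x\leftarrow z-\frac1{2Ln}\sum_ig_{x,i}.$$

**Multilevel round with tolerance $\omega$.** Put

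$$h=\lceil\log_2(2n\kappa)\rceil,\qquad v=9\kappa^2\sigma_y^2+\sigma_x^2/\kappa,\qquad\Lambda=\ln(1+L^2D^2/\sigma_y^2).$$

Let $\ell_0\ge0$ be the least integer with $2^{\ell_0}\ge4hv/(n\kappa L\omega)$. Independently, each client does the following with $x$ fixed.

1. Draw $j$, with $\Pr(j)=2^{-j}$ for $1\le j\le h$ and $\Pr(0)=2^{-h}$.
2. Starting from $y_i^0$, run projected stochastic ascent through the levels $\ell=0,\dots,\ell_0+j$. Level $\ell$ has stepsize $\eta_\ell=2^{-\ell}/(2L)$. Its length is $\lceil6\kappa\Lambda\rceil$ for $\ell=0$ and $\lceil12\kappa2^\ell\rceil$ for $\ell\ge1$.
3. At the last point of level $\ell$, average $\lceil\kappa2^\ell\rceil$ fresh $x$-gradients to obtain $g_\ell$.
4. Send $\hat g_i=g_{\ell_0}+2^j(g_{\ell_0+j}-g_{\ell_0+j-1})$, omitting the second term if $j=0$.

The server then sets

$$x\leftarrow x-\frac1{4\kappa L}\Big(\frac1n\sum_i\hat g_i+2L(x-z)\Big).$$

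A short ascent run gives a biased estimate of $\nabla\Phi_i(x)$, and averaging over clients does not reduce bias. The occasional long runs convert most of this bias into variance, which averaging does reduce.

## 4 Convergence Analysis

All results use the following three assumptions.

**Assumption 4.1 (Smoothness and initialization).** Each $\mathcal Y_i$ is compact and convex, with diameter at most $D$. Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^{d_x}\times\mathcal Y_i$. The initial gaps satisfy

$$[\Phi(x^0)-\inf\Phi]+[\Phi(x^0)-f(x^0,Y^0)]\le\Delta.$$

**Assumption 4.2 (Oracle).** A call by client $i$ at $(x,y)$ uses a fresh independent sample. It returns unbiased estimates of $\nabla_xf_i(x,y)$ and $\nabla_yf_i(x,y)$ with variances at most $\sigma_x^2$ and $\sigma_y^2$, where $\sigma_x,\sigma_y>0$.

**Assumption 4.3 (Constrained PL).** There is $\mu\in(0,L]$ such that, for all $i$, all $x$, all $y\in\mathcal Y_i$ and all $\nu$ in the normal cone $\mathcal N_{\mathcal Y_i}(y)$,

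$$\|\nabla_yf_i(x,y)-\nu\|^2\ge2\mu\big(\Phi_i(x)-f_i(x,y)\big).$$

**Remark 4.4.** The condition in [1] has $\|G_\lambda\|^2$ on the left, where $G_\lambda=\lambda^{-1}(\mathcal P(y+\lambda\nabla_yf_i)-y)$ is the gradient mapping. Since $y=\mathcal P(y+\lambda\nu)$, we have $\|G_\lambda\|\le\|\nabla_yf_i-\nu\|$. That condition therefore implies Assumption 4.3. Our upper bounds use the weaker condition, and our hard instances satisfy the stronger one.

### 4.1 Convergence Analysis of Projected Local SGDA

**Theorem 4.5 (No noise floor).** Let Assumptions 4.1–4.3 hold, and suppose that $\frac1n\sum_i\|\nabla_xf_i(x,y_i)-\nabla_xf(x,Y)\|^2\le\zeta^2$ at all feasible points. If $\eta_y\le1/(2L)$, $\eta_x\le\eta_y/(16\kappa^2)$ and $\tau\eta_xL\le1/2$, then Algorithm 1 satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x^t)\|^2\le\frac{2\Delta}{\eta_xT}+\frac{5\kappa L\eta_x\sigma_x^2}{n}+\frac{2L\eta_y^2\sigma_y^2}{\eta_x}+17L^2\eta_x\eta_y(\tau\sigma_x^2+\tau^2\zeta^2).$$

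For $\eta_y=1/(2L\sqrt T)$, $\eta_x=\eta_y/(16\kappa^2)$ and $\tau=\lfloor T^{1/4}\rfloor$, the right side is at most

$$\frac{64\kappa^2L\Delta+16\kappa^2\sigma_y^2+\sigma_x^2+\zeta^2}{\sqrt T}.$$

The stepsize conditions of [1] imply ours. At the stepsize ratio used there, the term $96\kappa^2\sigma_y^2$ becomes $32\kappa^2L\eta_y\sigma_y^2$. A run with fixed stepsizes may still level off, but the level tends to zero with the stepsizes. The proof tracks a Moreau envelope of the dual gap, to which one noisy projected step adds only $L\eta_y^2\sigma_y^2$. It is given in Appendix A.3.

### 4.2 Convergence Analysis of the Anchored Method

**Theorem 4.6 (Upper bounds).** Let Assumptions 4.1–4.3 hold and let $\epsilon^2\le L\Delta/\kappa^3$. With either kind of round, Algorithm 2 is $\epsilon$-accurate and uses $O(\kappa L\Delta/\epsilon^2)$ rounds.

(a) With minibatch rounds,

$$T=Q=O\Big(\frac{\kappa L\Delta}{\epsilon^2}+\frac{\kappa^2L\Delta\,(\sigma_y^2+\sigma_x^2/n)}{\epsilon^4}\Big).$$

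(b) With multilevel rounds, the expected number of calls made by each client is

$$\mathbb EQ=O\Big(\frac{\kappa^2L\Delta\,(h+\Lambda)}{\epsilon^2}+\frac{L\Delta\,(\kappa^3\sigma_y^2+\sigma_x^2)\log^2(2n\kappa)}{n\,\epsilon^4}\Big).$$

All hidden constants are absolute. In part (b), the dual variance is divided by $n$ although no dual variable is ever averaged. The proof is in Appendix A.4.

### 4.3 Lower Bounds

Here an algorithm may be randomized, may leave clients idle, and may choose each query using all earlier answers received by all clients.

**Theorem 4.7 (Lower bounds for every $n$).** There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\kappa\ge C$, $\epsilon^2\le cL\Delta$ and $D\ge C\sqrt{\kappa\Delta/L}$. Suppose an algorithm is $\epsilon$-accurate on all instances satisfying Assumptions 4.1–4.3. Then on one such instance,

$$\mathbb ET\ge c\Big(\frac{\kappa L\Delta}{\epsilon^2}+\frac{\kappa^2L\Delta\sigma_y^2}{\epsilon^4}\Big),\qquad\mathbb EQ\ge c\min\Big\{1,\frac\kappa n\Big\}\Big(\frac{\kappa L\Delta}{\epsilon^2}+\frac{\kappa^2L\Delta\sigma_y^2}{\epsilon^4}\Big).$$

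The hard instances are Lipschitz in $x$ and satisfy the gradient-mapping PL condition for every $\lambda\in(0,1/L]$.

The time bound holds even when the clients' losses differ only by sign changes of the dual coordinates, so that $\Phi_1=\dots=\Phi_n$. It is therefore caused by personalization, and does not depend on disagreement about the model. The proof is in Appendix A.5. Together, the last two theorems give the following.

**Corollary 4.8.** Fix $n,L,\mu,\Delta,D$ as in Theorem 4.7, and let $\sigma_x\le\sigma_y$. Put $\mathcal C=\kappa^2L\Delta\sigma_y^2/\epsilon^4$. For all sufficiently small $\epsilon$, the optimal worst-case expected time is $\Theta(\mathcal C)$. The optimal worst-case expected work $Q^*$ satisfies, up to absolute constants,

$$\min\Big\{1,\frac\kappa n\Big\}\,\mathcal C\ \lesssim\ Q^*\ \lesssim\ \min\Big\{1,\frac{\kappa\log^2(2n\kappa)}n\Big\}\,\mathcal C.$$

*Scope.* We treat the nonconvex-PL regime only and report no experiments. The lower bound uses high-dimensional instances and a general bounded-variance oracle. It does not cover smooth samples or access to exact gradients. For large $n$, our time and work bounds are attained by different variants of Algorithm 2.

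## 5 Conclusion

Personalized projected SGDA converges without variance reduction. The cost of personalization lies in the dependence on the number of clients: the optimal time does not improve with $n$, and the optimal work improves linearly, up to logarithms, only beyond $n\approx\kappa$. It remains open whether the factor $\log^2(2n\kappa)$ is necessary, and whether one algorithm can attain both optima.

## References

1. M. Yashwanth, S. Ghosh, S. Bulusu, A. Chakraborty. Personalized projected ascent for federated Stackelberg optimization. arXiv:2610.21295, 2026.
2. Y. Deng, M. Mahdavi. Local stochastic gradient descent ascent: convergence analysis and communication efficiency. AISTATS, 2021.
3. P. Sharma, R. Panda, G. Joshi, P. Varshney. Federated minimax optimization: improved convergence analyses and algorithms. ICML, 2022.
4. W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. arXiv:2311.00944, 2023.
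5. A. Reisizadeh, F. Farnia, R. Pedarsani, A. Jadbabaie. Robust federated learning: the case of affine distribution shifts. NeurIPS, 2020.
6. X. Wu et al. Solving a class of non-convex minimax optimization in federated learning. arXiv:2310.03613, 2023.
7. M. Khan, Y. Xu. A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka–Łojasiewicz property. arXiv:2602.20357, 2026.
8. J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
9. J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
10. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
11. R. Huang, J. Zhang, A. Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607, 2025.
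12. J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
13. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
14. Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS, 2023.
15. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
16. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
17. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.
18. S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.
19. S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
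20. J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. COLT, 2019.
21. M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.

## A Technical Appendices

### A.1 Notation

The dual gap of client $i$ is $\delta_i(x,y)=\Phi_i(x)-f_i(x,y)$. A superscript $+$ denotes the next iterate, and expectations in one-step estimates are conditional on the past. For $\eta>0$ and $y\in\mathcal Y$, we use that $\nu\in\mathcal N_{\mathcal Y}(y)$ if and only if $y=\mathcal P_{\mathcal Y}(y+\eta\nu)$. Other symbols are local to the argument that introduces them.

### A.2 Smoothness of $\Phi$ under the Constrained PL Condition

Versions of the next lemma appear in [21] and [1]. We prove it under Assumption 4.3.

**Lemma A.1.** Each $\Phi_i$ is $L$-weakly convex and $2\kappa L$-smooth. For $y\in\mathcal Y_i$,

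$$\|\nabla\Phi_i(x)-\nabla_xf_i(x,y)\|^2\le2\kappa L\,\delta_i(x,y).\tag{2}$$

*Proof.* Let $y^*$ be any maximizer at $x$. Then $\nabla_yf_i(x,y^*)\in\mathcal N_{\mathcal Y_i}(y^*)$. Assumption 4.3 at $(x+d,y^*)$, with this normal vector, gives $0\le\delta_i(x+d,y^*)\le L^2\|d\|^2/(2\mu)$. Hence

$$-\tfrac L2\|d\|^2\le\Phi_i(x+d)-\Phi_i(x)-\langle\nabla_xf_i(x,y^*),d\rangle\le\tfrac{L(1+\kappa)}2\|d\|^2.$$

So $\nabla\Phi_i(x)=\nabla_xf_i(x,y^*)$ for every maximizer $y^*$. These two quadratic bounds also give the stated weak convexity and smoothness.

Fix $0<c<\sqrt{\mu/2}$, and let $\bar y$ minimize $\sqrt{\delta_i(x,\cdot)}+c\|\cdot-y\|$ over $\mathcal Y_i$. If $\delta_i(x,\bar y)>0$, first-order optimality gives a normal vector $\nu$ with $\|\nabla_yf_i(x,\bar y)-\nu\|\le2c\sqrt{\delta_i(x,\bar y)}$. This contradicts Assumption 4.3. Thus $\bar y$ is a maximizer, and comparison with $y$ gives $c^2\|\bar y-y\|^2\le\delta_i(x,y)$. The left side of (2) is therefore at most $L^2\delta_i(x,y)/c^2$. Let $c\uparrow\sqrt{\mu/2}$. ∎

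### A.3 Convergence Proof of Projected Local SGDA

For $y\in\mathcal Y_i$, define the envelope

$$W_i(x,y)=\min_{y'\in\mathcal Y_i}\big\{\delta_i(x,y')+L\|y'-y\|^2\big\}.$$

The objective is strongly convex. Let $\hat y$ be its minimizer, and put $r=\|\hat y-y\|$.

**Lemma A.2 (Dual envelope).**

(a) $0\le W_i(x,y)\le\min\{\delta_i(x,y),\,LD^2,\,3\kappa Lr^2\}$.

(b) $\|\nabla\Phi_i(x)-\nabla_xf_i(x,\hat y)\|\le2\kappa Lr$, and $\|\nabla\Phi_i(x)-\nabla_xf_i(x,y)\|^2\le3\kappa LW_i(x,y)$.

(c) Let $\eta\le1/(2L)$ and $y^+=\mathcal P_{\mathcal Y_i}(y+\eta g)$, where $g$ has mean $\nabla_yf_i(x,y)+b$ and variance at most $\sigma_y^2$. Then

$$L\,\mathbb E\|y^+-\hat y\|^2\le(1-L\eta)Lr^2+\eta\|b\|^2+L\eta^2\sigma_y^2.$$

*Proof.* Optimality of $\hat y$ gives $\nu:=\nabla_yf_i(x,\hat y)-2L(\hat y-y)\in\mathcal N_{\mathcal Y_i}(\hat y)$. Assumption 4.3 then yields $\delta_i(x,\hat y)\le2\kappa Lr^2$. This gives the third bound in (a) and, by (2), the first bound in (b). The other bounds in (a) follow by taking $y'=y$ or taking $y'$ to be a maximizer. By (2) and Cauchy–Schwarz,

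$$\|\nabla\Phi_i(x)-\nabla_xf_i(x,y)\|^2\le\big(\sqrt{2\kappa L\delta_i(x,\hat y)}+Lr\big)^2\le(2\kappa L+L)W_i(x,y).$$

For (c), use $\hat y=\mathcal P(\hat y+\eta\nu)$ and nonexpansiveness:

$$\begin{aligned}\mathbb E\|y^+-\hat y\|^2&\le\big\|(1-2L\eta)(y-\hat y)+\eta\big(\nabla_yf_i(x,y)-\nabla_yf_i(x,\hat y)\big)+\eta b\big\|^2+\eta^2\sigma_y^2\\&\le\big((1-L\eta)r+\eta\|b\|\big)^2+\eta^2\sigma_y^2.\end{aligned}$$

By convexity, the square is at most $(1-L\eta)r^2+\eta\|b\|^2/L$. ∎

**Lemma A.3 (Consensus).** Let $\gamma^t=\frac1n\sum_i\|x_i^t-x^t\|^2$. Under the conditions of Theorem 4.5, $\mathbb E\gamma^t\le8\eta_x^2(\tau\sigma_x^2+\tau^2\zeta^2)$.

*Proof.* The vector $x_i^t-x^t$ is $-\eta_x$ times a sum of at most $\tau$ stochastic gradients, each centered across clients. Split the gradient of step $j$ into its noise, the term $\nabla_xf_i(x^j,y_i^j)$, and a remainder of norm at most $L\|x_i^j-x^j\|$.

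Centering does not increase the norm $(\frac1n\sum_i\mathbb E\|\cdot\|^2)^{1/2}$, and the noise terms are martingale differences. With $\Gamma=\max_{t\le T}(\mathbb E\gamma^t)^{1/2}<\infty$, the triangle inequality gives

$$\Gamma\le\eta_x(\sqrt\tau\sigma_x+\tau\zeta+\tau L\Gamma).$$

Use $\tau\eta_xL\le1/2$ and square. ∎

**Proof of Theorem 4.5.** Let $V^t=\Phi(x^t)+\frac1n\sum_iW_i(x^t,y_i^t)$. Fix $t$ and omit it. Let $\hat y_i$ and $r_i$ be taken at $(x,y_i)$, and put

$$R^2=\frac1n\sum_ir_i^2,\qquad u=\frac1n\sum_i\nabla_xf_i(x_i,y_i),\qquad e=\nabla\Phi(x)-\nabla_xf(x,\hat Y).$$

Lemma A.2(a,b) gives $\|e\|\le2\kappa LR$ and $\|u-\nabla\Phi(x)\|\le3\kappa LR+L\sqrt\gamma$. Using $\hat y_i$ as a candidate in the next envelope,

$$V^+\le2\Phi(x^+)-f(x^+,\hat Y)+\frac Ln\sum_i\|y_i^+-\hat y_i\|^2.$$

The function $2\Phi-f(\cdot,\hat Y)$ is $5\kappa L$-smooth, with gradient $\nabla\Phi(x)+e$ at $x$. Apply Lemma A.2(c) with $\|b_i\|\le L\|x_i-x\|$ to obtain

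$$\mathbb EV^+-V\le-\eta_x\langle\nabla\Phi+e,u\rangle+\tfrac52\kappa L\eta_x^2\Big(\|u\|^2+\frac{\sigma_x^2}n\Big)-\eta_yL^2R^2+\eta_yL^2\gamma+L\eta_y^2\sigma_y^2.$$

Polarization and $-\langle e,u\rangle\le\|e\|^2+\frac14\|u\|^2$ give

$$-\langle\nabla\Phi+e,u\rangle\le-\tfrac12\|\nabla\Phi\|^2-\tfrac14\|u\|^2+13\kappa^2L^2R^2+L^2\gamma.$$

Since $13\kappa^2\eta_x\le\eta_y$ and $10\kappa L\eta_x\le1$, the total coefficients of $R^2$ and $\|u\|^2$ are nonpositive. Therefore

$$\mathbb EV^+-V\le-\frac{\eta_x}2\|\nabla\Phi(x)\|^2+\frac{17}{16}\eta_yL^2\gamma+\frac{5\kappa L\eta_x^2\sigma_x^2}{2n}+L\eta_y^2\sigma_y^2.$$

Sum over $t$, using $V^0\le\inf\Phi+\Delta$, $V^T\ge\inf\Phi$ and Lemma A.3. This is the first bound. The second follows by substitution. ∎

### A.4 Convergence Proof of the Anchored Method

Let $\bar\Phi(z)=\min_x\{\Phi(x)+L\|x-z\|^2\}$, with minimizer $p(z)$. For each kind of round, we find a potential $E\ge0$, depending on the anchor and the iterates, with four properties.

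- **(E1)** $L\|x-p(z)\|^2\le4E$.
- **(E2)** Moving the anchor from $z$ to $z'$ changes $E$ to at most $2E+10L\|z'-z\|^2$.
- **(E3)** Initially, $E\le11\kappa\Delta$.
- **(E4)** After $k$ rounds with a fixed anchor and tolerance $\omega$, the expected potential is at most $2^{-k/(100\kappa)}E+\omega$.

**Lemma A.4.** Minibatch rounds admit such a potential.

*Proof.* Give $\prod_i\mathcal Y_i$ the norm $\|Y\|^2=\frac1n\sum_i\|y_i\|^2$. In this norm, $f$ is $L$-smooth and satisfies Assumption 4.3, its dual gradient is $(\nabla_yf_i)_i$, and projection acts client by client. The batch estimates of $\nabla_xf$ and $\nabla_Yf$ have variances at most $\sigma_x^2/(nB)$ and $\sigma_y^2/B$.

The function $F_z(x,Y)=f(x,Y)+L\|x-z\|^2$ is $L$-strongly convex in $x$. Let $\Psi_z(Y)$ be its minimum and $x_z(Y)$ its minimizer. The minimizer is the fixed point of the $\frac12$-contraction $x\mapsto z-\nabla_xf(x,Y)/(2L)$. It is therefore $1$-Lipschitz in $Y$ and $2$-Lipschitz in $z$. Consequently $\nabla\Psi_z(Y)=\nabla_Yf(x_z(Y),Y)$ is $2L$-Lipschitz. Define

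$$H=\bar\Phi(z)-\Psi_z(Y),\qquad q=\|x-x_z(Y)\|,\qquad E=H+\tfrac34Lq^2.$$

For every normal vector $\nu$ at $Y$,

$$\tfrac L2\|p(z)-x_z(Y)\|^2\le H\le\frac1{2\mu}\|\nabla\Psi_z(Y)-\nu\|^2.\tag{3}$$

The left inequality follows from $\bar\Phi(z)\ge F_z(p(z),Y)$ and strong convexity. The right follows from $H\le\Phi(x_z(Y))-f(x_z(Y),Y)$ and Assumption 4.3.

*(E1).* By (3), $L\|x-p(z)\|^2\le2Lq^2+4H\le4E$.

*(E2).* Put $d=z'-z$, so that $F_{z'}=F_z+2L\langle z-x,d\rangle+L\|d\|^2$. Using $p(z)$ as a candidate in the first line and strong convexity in the second,

$$\begin{aligned}\bar\Phi(z')&\le\bar\Phi(z)+2L\langle z-p(z),d\rangle+L\|d\|^2,\\\Psi_{z'}(Y)&\ge\Psi_z(Y)+2L\langle z-x_z(Y),d\rangle-L\|d\|^2.\end{aligned}$$

Subtracting, and using Young's inequality and (3), gives $H'\le2H+4L\|d\|^2$. Also $q'^2\le2q^2+8\|d\|^2$. These give (E2).

*(E3).* Let $g_0=\|\nabla_xf(x^0,Y^0)\|$. Smoothness gives $\|\nabla\Phi(x^0)\|^2\le4\kappa L(\Phi(x^0)-\inf\Phi)$. With (2), this yields $g_0^2\le8\kappa L\Delta$. Strong convexity gives $q\le g_0/L$ and $H\le\Delta+g_0^2/(2L)$. Hence $E\le11\kappa\Delta$.

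*(E4).* Let $g$ be the dual batch estimate, $e=g-\nabla\Psi_z(Y)$ and $d=Y^+-Y$. Then $\mathbb E\|e\|^2\le L^2q^2+\sigma_y^2/B$. The vector $\nu=g-8Ld$ is normal at $Y^+$, so $\langle g,d\rangle\ge8L\|d\|^2$. Smoothness of $\Psi_z$ and Young's inequality give

$$H^+\le H-3L\|d\|^2+\frac{\|e\|^2}{16L}.$$

Since $\|\nabla\Psi_z(Y^+)-\nu\|\le10L\|d\|+\|e\|$, inequality (3) gives

$$\frac{H^+}{100\kappa}\le L\|d\|^2+\frac{\|e\|^2}{100L}.$$

The $x$-update is a noisy application of the contraction above. Hence

$$L\,\mathbb E(q^+)^2\le2L\,\mathbb E\|x^+-x_z(Y)\|^2+2L\,\mathbb E\|d\|^2\le\frac L2q^2+\frac{\sigma_x^2}{2LnB}+2L\,\mathbb E\|d\|^2.$$

Add the three displays in expectation. The terms in $d$ cancel, and $\frac12+\frac1{16}+\frac1{100}<\frac34$. Thus

$$\Big(1+\frac1{100\kappa}\Big)\mathbb EE^+\le E+\frac{\bar\sigma^2}{2LB}\le E+\frac\omega{100\kappa}.$$

Iterating proves (E4), because $(1+\frac1{100\kappa})^{100\kappa}\ge2$. ∎

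**Lemma A.5.** Multilevel rounds admit the potential $E=L\|x-p(z)\|^2$. In one round, each client makes $O\big(\kappa(\Lambda+h)+h^2v/(nL\omega)\big)$ calls in expectation.

*Proof.* Property (E1) is immediate. The map $\nabla\Phi+2L\,\mathrm{id}$ is $L$-strongly monotone and sends $p(z)$ to $2Lz$. So $p$ is $2$-Lipschitz, which gives (E2). Initially $E\le\Phi(x^0)-\Phi(p(x^0))\le\Delta$, which gives (E3).

For (E4), fix $x$ and a client. By Lemma A.2(a,c), an ascent step satisfies

$$\mathbb EW_i^+\le W_i-L^2\eta r^2+L\eta^2\sigma_y^2\le(1-\mu\eta/3)W_i+L\eta^2\sigma_y^2.$$

After $k$ steps, the expected envelope is therefore at most $e^{-\mu\eta k/3}W_i+3\kappa\eta\sigma_y^2$.

We claim that $\mathbb EW_i\le6\kappa\eta_\ell\sigma_y^2$ at the end of level $\ell$. For $\ell=0$, the first term is at most $e^{-\Lambda}LD^2\le2\eta_0\sigma_y^2$. For $\ell\ge1$, it is at most $e^{-2}\cdot12\kappa\eta_\ell\sigma_y^2$ by induction. Both are at most $3\kappa\eta_\ell\sigma_y^2$, which proves the claim. Lemma A.2(b) and the batch size now give

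$$\mathbb E\|g_\ell-\nabla\Phi_i(x)\|^2\le v2^{-\ell}.$$

Put $v_0=v2^{-\ell_0}$. For the analysis, generate all levels up to $\ell_0+h$ independently of $j$. Telescoping gives $\mathbb E\hat g_i=\mathbb Eg_{\ell_0+h}$, and

$$\mathbb E\|\hat g_i-\nabla\Phi_i(x)\|^2\le2v_0+2\sum_{j=1}^h2^j\cdot2(2^{-j}+2^{1-j})v_0\le14hv_0.$$

The clients are independent. So $\frac1n\sum_i\hat g_i$ has squared bias $b^2\le v_0/(2n\kappa)$ and variance $s^2\le14hv_0/n$.

The function $\Phi+L\|\cdot-z\|^2$ is $L$-strongly convex and $4\kappa L$-smooth. An exact server step would therefore multiply the distance to $p(z)$ by at most $1-\frac1{4\kappa}$. Treating the bias as in Lemma A.2(c),

$$\mathbb EE^+\le\Big(1-\frac1{4\kappa}\Big)E+\frac1{4\kappa L}\Big(b^2+\frac{s^2}{4\kappa}\Big).$$

The last bracket is at most $4hv_0/(n\kappa)\le L\omega$. This proves (E4).

Completing all levels up to $\ell$ costs $O(\kappa\Lambda+\kappa2^\ell)$ calls. The expected cost is thus $O(\kappa\Lambda+h\kappa2^{\ell_0})$, and $2^{\ell_0}\le1+8hv/(n\kappa L\omega)$. ∎

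**Proof of Theorem 4.6.** For the analysis, run $S$ repetitions of step 2. In repetition $s\ge0$, let $z_s$ be the anchor and put $\pi_s=L\|z_s-p(z_s)\|^2$. Let $e_s$ and $\bar e_s$ be the potential before and after its $K$ rounds. By (E4), $\mathbb E\bar e_s\le\mathbb Ee_s/512+\omega_0$.

By (E1), $L\|z_{s+1}-p(z_s)\|^2\le4\bar e_s$, and hence $L\|z_{s+1}-z_s\|^2\le2\pi_s+8\bar e_s$. Using $p(z_s)$ as a candidate in $\bar\Phi(z_{s+1})$, and applying (E2),

$$\bar\Phi(z_{s+1})\le\bar\Phi(z_s)-\pi_s+4\bar e_s,\qquad e_{s+1}\le82\bar e_s+20\pi_s.$$

Put $U_s=\bar\Phi(z_s)+e_s/40$. Since $6.05/512<1/80$,

$$\mathbb E[U_{s+1}-U_s]\le-\mathbb E[\pi_s/2+e_s/80]+6.05\,\omega_0.$$

By (E3) and (E4), step 1 ensures $\mathbb Ee_0\le\Delta+\omega_0$. Also $\bar\Phi(z_0)\le\Phi(x^0)$ and $U_S\ge\inf\Phi$. Telescoping gives

$$\mathbb E[\pi_{\hat s}/2+e_{\hat s}/80]\le\frac{41\Delta}{40S}+7\omega_0.$$

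After step 3, $\mathbb EE\le(\mathbb Ee_{\hat s}/512+\omega_0)/\kappa^2$. We have $\nabla\Phi(p(z))=2L(z-p(z))$. Lemma A.1 and (E1) then give

$$\begin{aligned}\mathbb E\|\nabla\Phi(x)\|^2&\le8L\,\mathbb E\pi_{\hat s}+32\kappa^2L\,\mathbb EE\\&\le16L\,\mathbb E[\pi_{\hat s}/2+e_{\hat s}/80]+32L\omega_0\le\frac{16.4L\Delta}S+144L\omega_0\le\epsilon^2.\end{aligned}$$

The cost bound for a round in step 3 is at most $\kappa^2$ times that for a round in step 2. Since $S\ge\kappa^3$, we have $\kappa^2K^*=O(\kappa S)$. The total cost is thus $O(\kappa S)$ times the bound for one round with tolerance $\omega_0$. That bound is $O(1+\kappa\bar\sigma^2/\epsilon^2)$ for minibatch rounds, and is given by Lemma A.5 for multilevel rounds. ∎

### A.5 Proof of the Lower Bounds

The instance has $M$ stages. In each stage, a client must pass $N$ noisy links before it learns anything about the next block of $x$. It then learns only the part of that block assigned to its group, which is one of $G$ groups. Throughout, $C$ denotes an absolute constant.

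#### The instance

Fix nondecreasing $C^\infty$ functions $\varphi,\psi,P$ on $\mathbb R$ such that:

- $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[\frac12,\infty)$;
- $\psi=0$ on $(-\infty,\frac34]$ and $\psi=1$ on $[\frac78,\infty)$;
- $P=0$ on $(-\infty,-2]$, $P'\le1$ everywhere, $P'=1$ on $[-1,2]$, and $P'=0$ on $[3,\infty)$.

Note that $\psi'=0$ wherever $\psi\in\{0,1\}$. Put $u(t)=P(t)-t^2/2$. Then $u'(t)$ lies between $(1-t)/2$ and $2(1-t)$, and equals $1-t$ on $[-1,2]$. Hence

$$u(1)\le3,\qquad0\le u(1)-u(t)\le4u'(t)^2,\qquad u'(t)\ge\tfrac12\ \text{ for }t\le\tfrac12.\tag{4}$$

Take integers $M,m\ge1$, $N\ge2$ and $1\le G\le\min\{n,N\}$. Divide the clients into $G$ groups as evenly as possible. Group $g$ contains a fraction $\pi_g\in[\frac1{2G},\frac2G]$ of them, which we call its mass.

Scalar functions act entrywise, and $\operatorname{av}$ is the mean of the entries of a vector in $\mathbb R^m$. Stage $j\le M$ has three blocks of variables.

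- The shared block is $x_j=(x_{j,g})_{g\le G}\in(\mathbb R^m)^G$. For it, put $\operatorname{av}(x_j)=\sum_g\pi_g\operatorname{av}(x_{j,g})$ and $\|x_j\|^2=\operatorname{av}(x_j^2)$.
- Each client has a chain $y_j=(y_{j,k})_{k\le2N}\in(\mathbb R^m)^{2N}$, with $\|y_j\|^2=\frac1{2N}\sum_k\operatorname{av}(y_{j,k}^2)$.
- Each client has a further dual block $w_j\in\mathbb R^m$, with $\|w_j\|^2=G\operatorname{av}(w_j^2)$.

Squared norms add over blocks, and gradients refer to these inner products. Rescaling coordinates turns them into the standard ones. The dual feasible set is the box in which the entries of $w$ lie in $[-2,2]$ and those of $y$ lie in $[-B_0,B_0]$. The absolute constant $B_0\ge1$ is fixed in (5) below.

Define gates, for $j\le M$, for $k<2N$ and for $v\in(\mathbb R^m)^{2N}$, by

$$a_1=1,\quad a_{j+1}=\psi(\operatorname{av}\varphi(x_j)),\qquad b_1=1,\quad b_{k+1}=\psi(\operatorname{av}\varphi(v_k)).$$

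Let

$$H(v,\theta)=\frac1{2N}\sum_{k=1}^{2N}b_k\operatorname{av}P(v_k)+\frac\theta N\sum_{k=N+1}^{2N}b_k-u(1)-4.$$

Put $A(a,y,\theta)=a^2H(y/a,\theta)$ for $a>0$, and $A=0$ for $a\le0$. With $\chi(t)=G\tanh(t/G)$ and $R(w)=\frac12w^2+\frac G2(|w|-1)_+^2$, a client $i$ in group $g$ has the loss

$$f_i=\sum_{j=1}^M\Big[A\big(a_j,y_j,\operatorname{av}(2-w_j)\big)-\tfrac12\|y_j\|^2+\operatorname{av}\big(\chi(x_{j,g})w_j-R(w_j)\big)+\tfrac14\operatorname{av}\ln\cosh x_j\Big].$$

All variables start at zero. On the feasible set, $\theta=\operatorname{av}(2-w_j)\in[0,4]$ and $H\ge-7$.

**Lemma A.6.** There are absolute constants $L_0\ge2$ and $C_1$ such that:

(a) each $f_i$ is $L_0$-smooth on the feasible set and has bounded $x$-gradient;

(b) the sum of the two initial gaps is at most $9M$, and $\|\nabla\Phi(x)\|^2\ge1/128$ whenever $a_{M+1}=0$;

(c) each $f_i$ satisfies the gradient-mapping PL condition with modulus $1/(C_1N)$, for every $\lambda\in(0,1/2]$.

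*Proof.* (a) Differentiate along a line in $(a,y,\theta)$ with unit speed, where $0<a\le1$. Each entry of $v=y/a$ satisfies $\dot v=(\dot y-v\dot a)/a$ and $\ddot v=-2\dot a\dot v/a$. Put $\rho_k^2=\dot a^2+\operatorname{av}(\dot y_k^2)$, so that $\frac1{2N}\sum_k\rho_k^2\le1$.

The derivatives of $\varphi$ and $P$ have compact support. Hence $\operatorname{av}\varphi(v_k)$ and $\operatorname{av}P(v_k)$ have first derivatives bounded by $C\rho_k/a$ and second derivatives bounded by $C\rho_k^2/a^2$. Each summand of $H$ is $O(1/N)$ times a fixed smooth function of $\theta$ and of at most two such bounded means, from adjacent links. Thus $|H|\le C$, $|\dot H|\le C/a$ and $|\ddot H|\le C/a^2$. It follows that

$$|A|\le Ca^2,\qquad\|\nabla A\|\le Ca,\qquad\|\nabla^2A\|\le C.$$

So $A$ has a bounded Lipschitz gradient, which vanishes at $a=0$. Composition with $a_j$ and $\theta$ preserves a bounded Lipschitz gradient, since these maps have bounded first and second derivatives.

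Next, $|\chi'|\le1$, $|\chi''|\le1/G$, and $R'$ is $2G$-Lipschitz. Along a feasible line, the second derivative of $\operatorname{av}(\chi(x_{j,g})w_j-R(w_j))$ is almost everywhere bounded in absolute value by

$$\operatorname{av}\big(2\dot x_{j,g}^2/G+2|\dot x_{j,g}\dot w_j|+2G\dot w_j^2\big)\le6\|\dot x_j\|^2+3\|\dot w_j\|^2,$$

where we used $\pi_g\ge1/(2G)$. The remaining terms are $1$-smooth, and each block occurs in at most two stages. This proves smoothness. Every term has bounded $x$-gradient.

(b) Since $P,\theta\ge0$ and $b_k\le1$, (4) gives $A(a,y,\theta)-\frac12\|y\|^2\le a^2(\theta-4)$, with equality at $y=a\mathbf 1$. Therefore

$$\Phi(x)=\sum_j\operatorname{av}\Big(\Omega(a_j^2,x_j)+\tfrac14\ln\cosh x_j\Big),\qquad\Omega(\alpha,t)=\max_{|w|\le2}\{\chi(t)w-R(w)-\alpha(2+w)\}.$$

Taking $w=0$ gives $\Phi\ge-2M$. At the origin, $a_j=0$ for $j\ge2$, so $\Phi(0)\le0$ and $f_i(0)\ge-7$. The gaps sum to at most $2M+7\le9M$.

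For $\alpha\in[0,1]$, the unique maximizer $w^*$ solves $R'(w^*)=\chi(t)-\alpha$, because $R'(\pm2)=\pm(G+2)$. Also $\partial_\alpha\Omega\le0$ and $\partial_t\Omega=\chi'(t)w^*$. If $\alpha=1$ and $t\le\frac12$, then $w^*\le-\frac12$. With $s=\tanh t\in(-1,\frac12]$, we have $\chi'(t)\ge1-s^2$, so

$$\partial_t\Omega(1,t)+\tfrac14\tanh t\le-\tfrac12(1-s^2)+\tfrac s4\le-\tfrac14.$$

Suppose $a_{M+1}=0$, and take the first $j$ with $a_{j+1}<1$. Then $a_j=1$, and entries of $x_j$ of total weight at least $\frac18$ lie below $\frac12$. At those entries the gradient is at most $-\frac14$, since the contribution through $a_{j+1}$ is nonpositive. Hence $\|\nabla\Phi\|^2\ge1/128$.

(c) For fixed $x$, the stages separate. Let $F(y,w)$ be one stage, with gate $a$ and with $t=x_{j,g}$. For $a>0$, we have $\nabla_yF=-y+a\beta$, where

$$\beta_{k,l}=b_kP'(v_{k,l})+\psi'(\operatorname{av}\varphi(v_k))\,\varphi'(v_{k,l})\big[\operatorname{av}P(v_{k+1})+2\theta\mathbf 1_{k\ge N}\big]\in[0,B_0].\tag{5}$$

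The second term is absent for $k=2N$. For $a=0$, we have $\nabla_yF=-y$. In both cases, $y+\lambda\nabla_yF$ stays in the box.

The entries of $\nabla_wF$ are $(\chi(t_l)-R'(w_l)-\alpha)/G$, with some $\alpha\in[0,1]$ independent of $w$. For $\lambda\le\frac12$, the map $w_l\mapsto w_l+\lambda(\nabla_wF)_l$ is nondecreasing and moves both endpoints $\pm2$ inward. It therefore preserves $[-2,2]$. So the gradient mapping equals the gradient.

Let $(y^*,w^*)$ be the maximizer, with $y^*=a\mathbf 1$. Since $F$ is $1/G$-strongly concave in $w$,

$$F(y,w^*)-F(y,w)\le\tfrac G2\|\nabla_wF(y,w)\|^2.$$

As $G\le N$, it remains to show that $\delta:=F(y^*,w^*)-F(y,w^*)$ is at most $CN\|\nabla_yF(y,w)\|^2$. There are three cases.

- If $a=0$, then $\delta=\frac12\|\nabla_yF\|^2$.
- If $a>0$ and all $b_k=1$, then $\nabla_yF=a\,u'(v)$. By (4), $\delta\le4\|\nabla_yF\|^2$.
- Otherwise, take the first $k$ with $b_{k+1}<1$. Then $b_k=1$, and at least $m/8$ entries of $v_k$ lie below $\frac12$. By (4) and (5), the gradient is at least $a/2$ at those entries. Thus $\|\nabla_yF\|^2\ge a^2/(64N)$, while $\delta\le7a^2+\frac12\|y\|^2\le(7+B_0^2)a^2+\|\nabla_yF\|^2$. ∎

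#### The oracle

Fix an integer $q\ge1$ and put $p=1/(8q-7)$. At a query, let $j^*\le M$ be the last stage with $a_{j^*}>0$, and let $k^*$ be the last link of that stage with $b_{k^*}>0$. The loss contains the summands

$$I_l=\frac{a_{j^*}^2\,b_{k^*}P(v_{k^*,l})}{2Nm},\qquad l\le m,\quad v=y_{j^*}/a_{j^*}.$$

The oracle draws a *mask* of independent Bernoulli$(p)$ variables $\xi_1,\dots,\xi_m$ and returns

$$\nabla f_i+\sum_l(\xi_l/p-1)\nabla I_l,$$

where $j^*$ and $k^*$ are held fixed when differentiating.

**Lemma A.7.** The oracle is unbiased. For an absolute constant $C_2$, its dual variance is at most $C_2(q-1)/N$ and its primal variance is at most $C_2(q-1)/m$.

*Proof.* The coefficients $\xi_l/p-1$ are independent and centered, with variance $8(q-1)$. The dual gradient of $I_l$ has one entry of size at most $1$, at most $m$ entries of size at most $C/m$, and no other nonzero entries. Each entry has weight $1/(2Nm)$, so its squared norm is at most $C/(Nm)$. The derivative bounds in Lemma A.6(a) give $\|\nabla_xI_l\|\le C/(Nm)$. Sum over $l$. ∎

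#### Hiding the signs

Draw independent uniform sign vectors $r_{j,g}$ and $s_{i,j,k}$ in $\{\pm1\}^m$. In every loss, multiply each $x_{j,g}$ entrywise by $r_{j,g}$. For client $i$ in group $g$, also multiply $w_j$ by $r_{j,g}$ and $y_{j,k}$ by $s_{i,j,k}$. Transform the gates and the oracle accordingly.

These isometries fix the origin and the boxes, so Lemmas A.6 and A.7 still hold. Since $\chi$ is odd and $R$ is even, only the terms $A$ depend on the signs.

Call a run *short* if it halts after fewer than $MNq/2$ steps, or after fewer than $MNqG/8$ calls in total.

**Lemma A.8.** If $m$ is large enough in terms of $n,M,N,q$, then for every algorithm, the probability that the run is short and its output has $a_{M+1}>0$ is at most $1/4$.

*Proof.* **Bookkeeping.** List the calls in order, ordering those within a step by client index. Keep a current stage $J$, initially $1$. Let $\nu_i$ count the calls of client $i$ since $J$ became current, and put $K_i=1+\lfloor\nu_i/q\rfloor$. A group is *finished* once one of its clients has $\nu_i\ge Nq$. As soon as the finished groups have mass above $\frac14$, increase $J$ and reset all counters.

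Completing a stage requires more than $G/8$ finished groups, and hence at least $NqG/8$ calls. It also requires $Nq$ calls by one client, in distinct steps. Consecutive stages share at most one step, so completing all stages takes at least $M(Nq-1)\ge MNq/2$ steps. A short run therefore ends with $J\le M$ and has at most $Z=nMNq$ calls. We follow a run only while $J\le M$ and for at most $Z$ calls.

The following signs are declared *disclosed*:

- all signs of the stages before $J$;
- for a finished group $g$, the vector $r_{J,g}$ and all stage-$J$ signs of its clients;
- for a client $i$ in an unfinished group, the vectors $s_{i,J,k}$ with $k<K_i$, and those entries of $s_{i,J,K_i}$ selected by one of its masks since $K_i$ took its present value in this stage.

This set only grows. It is determined by the masks and by which clients were called.

A call by client $i$ is *regular* if two conditions hold. First, $a_j=0$ for all $j>J$. Second, if the client's group is unfinished and $a_J>0$, then $b_k=0$ in stage $J$ for all $k>K_i$. Here $J$ and $K_i$ take their values just before the call. The output is regular if it satisfies the first condition.

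**A regular call uses only disclosed signs.** Stages after $J$ contribute no sign-dependent gradient, because $\nabla A=0$ at $a=0$. Stages before $J$ involve only disclosed signs. So does stage $J$ if the group is finished or if $a_J=0$.

In the remaining case, $j^*=J$ and $k^*\le K_i\le N$. The gates after $k^*$ vanish together with their gradients. This removes all later links and every term containing $\theta$. The earlier links and the gate $b_{k^*}$ use only disclosed signs. Link $k^*$ contributes $\sum_l(\xi_l/p)\nabla I_l$, which uses its own signs only where $\xi_l=1$. Those signs are disclosed after the call. In every case, the indices $j^*$ and $k^*$ can be computed from disclosed signs, given regularity.

**Simulation.** Define a simulated run in which each call is answered with the gates named in the definition of regularity replaced by zero. Its answers use only disclosed signs. It agrees with the real run until the first irregular call.

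Draw the masks in advance, indexed by $(i,J,\nu_i)$. Each is used at most once, and its index is determined by the past, so this does not change the law of either run. Condition on the masks and on the algorithm's random seed. In the simulated run, the choice of which signs to disclose depends only on signs already disclosed. The undisclosed signs therefore remain independent and uniform given the history.

**Irregular calls are unlikely.** For each $(i,j,k)$ with $k\le N$, consider the $q-1$ masks with counter values $(k-1)q,\dots,kq-2$. They select each entry independently with probability at most $(q-1)p\le\frac18$. By Hoeffding's inequality, outside an event of probability at most $nMNe^{-m/32}$, each such family selects at most $m/4$ entries. Assume that this holds.

Consider a gate tested for regularity in the simulated run. Its argument is a weighted mean of terms $\varphi(\pm t_l)$, where the $t_l$ are determined by the history. The disclosed signs have total weight at most $\frac14$. For $a_j$, this follows from the rule that advances $J$. For $b_k$, it follows from the bound on the masks.

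Since $\varphi(t)+\varphi(-t)\le1$, the conditional mean of the argument is at most $\frac14+\frac38=\frac58$. The squared weights sum to at most $1/m$. The gate is positive only if its argument exceeds $\frac34$, which by Hoeffding's inequality has probability at most $e^{-m/32}$.

A union bound shows that all calls and the output are regular, except with probability at most

$$\big[nMN+(Z+1)(M+2N)\big]e^{-m/32}.$$

This is at most $\frac14$ for large $m$. Outside this event, a short real run coincides with the simulated one, and its output has $a_{M+1}=0$. ∎

**Proof of Theorem 4.7.** Put $\gamma=\sqrt{512}\,\epsilon$ and $\rho=L_0\gamma/L$. Replace each loss by $\gamma\rho f_i(\cdot/\rho)$, scale the boxes by $\rho$, and scale the oracle answers by $\gamma$. Choose

$$N=\Big\lfloor\frac\kappa{L_0C_1}\Big\rfloor,\quad M=\Big\lfloor\frac{L\Delta}{9L_0\gamma^2}\Big\rfloor,\quad q=1+\Big\lfloor\frac{N\sigma_y^2}{C_2\gamma^2}\Big\rfloor,\quad G=\min\{n,N\}.$$

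The hypotheses ensure $N\ge2$ and $M\ge1$. Take $m$ large enough for Lemma A.8 and for $\gamma^2C_2(q-1)/m\le\sigma_x^2$.

By Lemmas A.6 and A.7, the losses are $L$-smooth, the initial gaps sum to at most $\Delta$, and the variances are at most $\sigma_x^2$ and $\sigma_y^2$. The gradient-mapping PL condition holds for every $\lambda\le1/L$, with modulus $L/(L_0C_1N)\ge\mu$. The diameter is $O(\rho\sqrt{MG})=O(\sqrt{\kappa\Delta/L})$. Thus every choice of signs gives an admissible instance.

An output with $a_{M+1}=0$ has $\|\nabla\Phi\|^2\ge\gamma^2/128=4\epsilon^2$. For an $\epsilon$-accurate algorithm, Markov's inequality bounds the probability of this by $\frac14$. With Lemma A.8, the run is short with probability at most $\frac12$, on average over the signs. The same is then true for some fixed choice of signs. On that instance,

$$\mathbb ET\ge\frac{MNq}4,\qquad\mathbb EQ\ge\frac{MNqG}{16n}.$$

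Finally, $M\gtrsim L\Delta/\epsilon^2$, $N\gtrsim\kappa$, $q\gtrsim1+\kappa\sigma_y^2/\epsilon^2$ and $G\gtrsim\min\{n,\kappa\}$. This proves both bounds. Choosing $G=1$ instead gives the same time bound for clients whose losses differ only by dual sign changes. ∎
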